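# The Metric Generalized Maximum Coverage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Maximum Coverage Problem (GMC) asks for a most profitable assignment of elements to bins, where opening bins and assigning elements draw on a common budget. Its approximation threshold is $\frac{e}{e-1}$. We determine the threshold when the weight of an element is proportional to its distance from the bin in a metric space, and its profit does not depend on the bin. We give a deterministic $(\frac{3e}{3e-2}+\epsilon)$-approximation for every fixed $\epsilon>0$, and show that no constant below $\frac{3e}{3e-2}\approx1.325$ is achievable unless P = NP. The algorithm handles any fixed number of budgets without violating them, so it covers the budgeted versions of facility location and $k$-median. For $\alpha$-th powers of distances, $\alpha\ge1$, the threshold is $e/(e-1+3^{-\alpha})$.

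Keywords: maximum coverage, facility location, $k$-median, approximation algorithms

## 1 Introduction

We consider the following problem, which we call *the Metric Generalized Maximum Coverage Problem* (MGMC). It has a parameter $\tau\ge1$ and a fixed number $d$ of budgets.

**Instance:** A budget vector $L\in\mathbb{Q}_{\ge0}^d$, a set $\mathbb{B}$ of bins, and a set $\mathbb{E}$ of elements. Bin $b$ has a weight $W(b)\in\mathbb{Q}_{\ge0}^d$. Element $j$ has a profit $P(j)\ge0$ and a demand $w(j)\in\mathbb{Q}_{\ge0}^d$. Its weight in bin $b$ is $W(b,j)=c(b,j)\,w(j)$. The costs $c(b,j)\geq 0$ are *$\tau$-metric*: for all bins $b,b'$ and elements $j,k$,

$$c(b,j)\le\tau\,\big(c(b,k)+c(b',k)+c(b',j)\big).\tag{1}$$

**Objective:** Choose a selection $S=(\beta,\eta,f)$, with $\beta\subseteq\mathbb{B}$, $\eta\subseteq\mathbb{E}$ and $f:\eta\to\beta$, that maximizes $P(S)=\sum_{j\in\eta}P(j)$. Its weight $W(S)=\sum_{b\in\beta}W(b)+\sum_{j\in\eta}W(f(j),j)$ must be at most $L$ in every coordinate.

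Distances in a metric space satisfy (1) with $\tau=1$. Their $\alpha$-th powers, for $\alpha\ge 1$, satisfy it with $\tau=3^{\alpha-1}$ (see [9] for such costs in facility location).

For $d=1$, MGMC is a special case of GMC, in which both the profit and the weight of an element depend arbitrarily on the bin. Cohen and Katzir [6] introduced GMC and gave an $(\frac{e}{e-1}+\epsilon)$-approximation, extending the work of [14] on budgeted coverage. This ratio is optimal unless P = NP [8]. The lower bound, however, relies on making an element free in some bins and unaffordable in all others, in a pattern that distances cannot produce.

In this paper we show that the optimal fraction of the profit for MGMC is

$$\rho_\tau=1-\frac1e+\frac1{3\tau e}.$$

For every fixed $\epsilon>0$, a fraction $\rho_\tau-\epsilon$ is achievable in deterministic polynomial time (Theorem 2). A fraction $\rho_\tau+\epsilon$ is not, unless P = NP (Theorem 3). Figure 1 lists the ratios $1/\rho_\tau$. Some restriction on the profits is needed for such a result: with arbitrary bin-dependent profits, maximum coverage can be encoded even when $c\equiv0$.

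| Problem | Restrictions | Approximation threshold |
|---|---|---|
| GMC | one budget | $\frac{e}{e-1}\approx1.582$ [6, 8] |
| MGMC | $\tau$-metric costs | $\frac{e}{e-1+1/(3\tau)}$ (this paper) |
| MGMC | squared distances | $\frac{9e}{9e-8}\approx1.486$ (this paper) |
| MGMC | distances | $\frac{3e}{3e-2}\approx1.325$ (this paper) |

Figure 1: Thresholds for GMC and its metric versions, assuming P ≠ NP.

MGMC contains the budgeted forms of the basic location problems. With $d=1$, it asks for the most profitable set of clients that can be served under a bound on opening cost plus connection cost. With $d=2$, $W(b)=(1,0)$ and $w(j)=(0,1)$, one budget bounds the number of bins and the other bounds the connection cost. We call this the *$k$-median form*. If $k$ of the candidate facilities can serve $n$ clients at total distance $C$, our algorithm finds at most $k$ facilities that serve $(1-\frac2{3e}-\epsilon)n$ clients at total distance at most $C$.

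The problem also has a wireless interpretation, in the spirit of the application in [6]. The bins are transmitters, and each consumes a fixed amount of power when switched on. The power needed to reach a user grows as a power $\alpha$ of the distance. The goal is to serve the most valuable users within a total power budget.

Work on metric location has concentrated on minimizing cost. The lower bounds are $1.463$ for facility location [10] and $1+\frac2e$ for $k$-median [13], and recent preprints [11, 18] give matching algorithms. Versions that must serve a prescribed number of clients are studied in [3, 15, 17]. These algorithms may spend more than the optimum does. Shrinking such a solution in proportion until it fits the budget would guarantee at best a fraction $1/1.463<0.684$ of the profit for facility location, and $1/(1+\frac2e)<0.577$ for $k$-median. In comparison, $\rho_1>0.754$. To our knowledge, the threshold under a hard budget was not known.

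The main step is a rounding theorem (Theorem 1). Given a fractional solution, we open every bin with probability at most its fractional value. An element that is fractionally served to extent $z$ is then served with probability at least $\rho_\tau z$, at an expected cost no larger than its fractional cost. Harris et al. [12] prove related per-client guarantees for a fixed service radius. They lose either a factor $1-\frac1e$ in the probability or a constant factor in the radius.

To see where the constant comes from, take $\tau=1$ and an element with one unit of fractional bins at distance 1. Independent rounding serves it with probability $1-\frac1e$ and leaves $\frac1e$ of its cost unspent. The unspent amount pays for service at distance 3 with probability $\frac1{3e}$. The difficulty is to supply this extra service, with no loss, for all distance profiles and all $z$ at once.

We build on several known ideas. Sampling one bin per cluster is due to Chudak and Shmoys [5]. Ordering clusters by maximum plus average distance is due to Byrka and Aardal [2], and our Lemma 3(b) is a variant of their bound on the distance to a cluster. Our clusters have mass slightly above one half, and resemble the bundles of Charikar and Li [4]. The new ingredient is a rule for choosing and extending the clusters so that every element that needs them has two affordable backups.

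The remaining sections are as follows. Section 2 proves the rounding theorem. Section 3 turns it into an algorithm that respects the budgets. Section 4 gives the lower bound, and Section 5 concludes.

## 2 A Cost-Preserving Rounding Procedure

We write $\rho=\rho_\tau$ and $t^+=\max(t,0)$. The input of this section is a vector $y\in[0,1]^{\mathbb{B}}$.

Represent bin $b$ by a half-open interval of length $y_b$, and let $\Omega$ be the disjoint union of these intervals. All subsets of $\Omega$ below are finite unions of half-open intervals, and $|A|$ is the length of $A$. A point $\omega$ inherits the costs $c(\omega,j)$ of its bin.

The *$t$-prefix of $A$ for $j$* is the subset of $A$ of length $\min(t,|A|)$ obtained by taking points in non-decreasing order of $c(\cdot,j)$. Ties are broken in a fixed order. Let $C_j(z)$ be the integral of $c(\cdot,j)$ over the $z$-prefix of $\Omega$ for $j$. This is the least cost of serving $j$ fractionally to extent $z$.

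**Definition 1 (grouping)** *A grouping is a partition of $\Omega$ into groups of length at most 1. To sample from it, every group $G$ independently picks one uniformly random point of $G$ with probability $|G|$, and otherwise picks nothing. A set is hit if it contains a picked point, and is missed otherwise. We denote by $\beta$ the set of bins that are hit.* ■

Clearly $\Pr[b\in\beta]\le y_b$. The function $q(t)=(1-t)e^t$ decreases from 1 to 0 on $[0,1]$, and the probability that $A$ is missed is

$$N(A)=\prod_G\big(1-|A\cap G|\big)=e^{-|A|}\prod_Gq\big(|A\cap G|\big).\tag{2}$$

We also use the convex function $\Psi(t)=t-1+e^{-t}$, for which $\Psi(0)=0$ and $\Psi(1)=1/e$. Fix $m=0.53$. This value satisfies

$$\Psi(m)<0.119<\frac1{3e},\qquad q(m)<0.8,\qquad q(m+0.13)<\frac23.\tag{3}$$

*Group*($y$):

1. If $|\Omega|\le1$, return the single group $\Omega$.
2. For each element $j$, let $K_j$ be the $m$-prefix of $\Omega$ for $j$. Let $r_j$ and $a_j$ be the maximum and the average of $c(\cdot,j)$ on $K_j$, and let $\sigma_j=r_j+a_j$.
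3. Scan the elements in non-decreasing order of $\sigma_j$. Element $j$ is *blocked* by an earlier center $k$ if some $\omega\in K_j$ has $c(\omega,k)+a_k\le\sigma_j$. If $j$ is not blocked, it becomes a *center*, with *core* $K_j$.
4. Every center *owns* its core. A point $\omega$ outside all cores is owned by a center $k$ that minimizes $c(\omega,k)+a_k$.
5. For each center $k$, let $O_k$ be the set of points outside $K_k$ that it owns. Form a group $G_k$ from $K_k$ and the $(1-m)$-prefix of $O_k$ for $k$.
6. Make the remaining part of each bin a separate group, and return all the groups.

Lemma 1 collects what we need from steps 3 and 4.

**Lemma 1** *Suppose that $|\Omega|>1$.*

*(a) The cores are disjoint.*

*(b) For every element $j$ there are a center $k$ and a point $\omega\in K_j$ such that $\sigma_k\le\sigma_j$ and $c(\omega,k)+a_k\le\sigma_j$.*

*(c) Let $k\ne k'$ be centers, and let $\omega$ be owned by $k'$. Then both $\sigma_{k'}$ and $c(\omega,k')+a_{k'}$ are at most $c(\omega,k)+a_k$.*

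Proof: The quantity $c(\omega,k)+a_k$ is at most $\sigma_k$ on $K_k$, and at least $\sigma_k$ outside $K_k$. Hence a center $k$ blocks every later element $j$ for which $K_j$ meets $K_k$. This gives (a). For (b), take a center that blocks $j$, or take $k=j$ if there is none.

For (c), let $T=c(\omega,k)+a_k$. If $\omega\notin K_{k'}$, step 4 gives $\sigma_{k'}\le c(\omega,k')+a_{k'}\le T$. If $\omega\in K_{k'}$, it suffices to show that $\sigma_{k'}\le T$. When $k'$ was scanned before $k$, we have $\sigma_{k'}\le\sigma_k\le T$. When $k'$ was scanned after $k$, we have $\sigma_{k'}<T$, since $k$ did not block $k'$. ■

For the rest of the section, fix an element $j$ and a number $0<z\le\min(1,|\Omega|)$. Let $F$ be the $z$-prefix of $\Omega$ for $j$, and let $F_R=\{\omega\in F: c(\omega,j)\le R\}$. Whenever $F$ is hit, we serve $j$ by the cheapest picked point of $F$. We call this *direct service*.

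**Definition 2 (loss and saving)** *The loss of a set $A$ is $\ell(A)=|A|-1+N(A)$. The saving at radius $R$ is $s(R)=\ell(F)-\ell(F_R)$.* ■

If $n_A$ is the number of picked points in $A$, then $\ell(A)=\mathrm{E}[(n_A-1)^+]$. Thus $\ell$ is monotone and $s(R)\ge0$. Since $C_j(z)=\int_0^\infty|F\setminus F_R|\,dR$, the expected cost of direct service is

$$\int_0^\infty\big(N(F_R)-N(F)\big)\,dR=C_j(z)-\int_0^\infty s(R)\,dR.\tag{4}$$

Lemma 2 gives three lower bounds on the saving.

**Lemma 2** *For every $R\geq 0$ and every group $G$:*

*(a) $s(R)\ge\ell(F)-\Psi(|F_R|)$;*

*(b) $s(R)\ge\ell(F)-|F_R|\cdot|F_R\setminus G|$;*

*(c) $s(R)\ge\frac{\ell(F)}z\,|G\cap(F\setminus F_R)|$.*

Proof: Part (a) follows from (2). For any set $A$, put $A'=A\setminus G$. Since $N(A)=N(A')(1-|A\cap G|)$,

$$\ell(A)=\ell(A')+|A\cap G|\,\big(1-N(A')\big).\tag{5}$$

Also $N(A')(1+|A'|)\le e^{-|A'|}(1+|A'|)\le1$, which rearranges to $\ell(A')\le|A'|(1-N(A'))$. Therefore

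$$\ell(A)\le|A|\,\big(1-N(A\setminus G)\big)\le|A|\cdot|A\setminus G|,\tag{6}$$

where the last step is the union bound. Taking $A=F_R$ gives (b).

For (c), let $Y=G\cap(F\setminus F_R)$. By monotonicity and (5),

$$s(R)\ge\ell(F)-\ell(F\setminus Y)=|Y|\,\big(1-N(F\setminus G)\big).$$

By (6), the last factor is at least $\ell(F)/z$. ■

Direct service falls short of the target probability $\rho z$ by

$$p=\rho z-\big(1-N(F)\big)=\ell(F)-(1-\rho)z.$$

If $p\le0$, no further service is needed. **In Lemmas 3–5 we assume that $p>0$.** Then

$$\ell(F)>\frac{2z}{3e},\qquad|\Omega|>1,\qquad z>m.\tag{7}$$

The first inequality holds because $1-\rho\ge\frac2{3e}$. The second holds because a single group has no loss. For the third, $z\le m$ would give $\ell(F)\le\Psi(z)\le\frac zm\Psi(m)\le\frac{2z}{3e}$.

Let $k$ be the center given for $j$ by Lemma 1(b). Its core $K=K_k$ is the *first backup* of $j$. Put $\theta=|K\cap F|/m$. Let $X$ be the $0.13$-prefix of $\Omega\setminus K$ for $j$, and let $r_X$ be the maximum of $c(\cdot,j)$ on $X$. By (7), $|X|=0.13$. Define

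$$D=\max(r_j,r_X),\qquad\xi=\frac1m\int_D^\infty\max_G|G\cap(F\setminus F_R)|\,dR,\qquad H=D+\xi.$$

For a center $i$, let $\Delta_i=\min_\omega\big(c(\omega,j)+c(\omega,i)\big)$. By (1), every point $\omega$ satisfies

$$c(\omega,j)\le\tau\big(\Delta_i+c(\omega,i)\big)\quad\text{and}\quad c(\omega,i)\le\tau\big(\Delta_i+c(\omega,j)\big).\tag{8}$$

A backup is used only when $F$ is missed, so only its part outside $F$ matters. Lemma 3 bounds the cost of this part for a core.

**Lemma 3** *Let $i$ be a center, and let $\theta_i=|K_i\cap F|/m$. Suppose that $\sigma_i\le T$ and $\Delta_i+a_i\le D+T$. Then:*

*(a) $\Delta_i\le H+(1-\theta_i/2)\,T$;*

*(b) if $\theta_i<1$, the average of $c(\cdot,j)$ on $K_i\setminus F$ is at most $\tau(H+T)$.*

Proof: Let $a^{\rm in}$ and $a^{\rm out}$ be the averages of $c(\cdot,i)$ on $K_i\cap F$ and on $K_i\setminus F$, where the average on an empty set is 0. Then $a_i=\theta_ia^{\rm in}+(1-\theta_i)a^{\rm out}$.

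Since $K_i$ lies in one group, the integral of $(c(\cdot,j)-D)^+$ over $K_i\cap F$ is at most $m\xi$. Integrating $\Delta_i\le c(\omega,j)+c(\omega,i)$ over $K_i\cap F$ and dividing by $m$ therefore gives

$$\theta_i\Delta_i\le\theta_iD+\xi+\theta_ia^{\rm in}.$$

We add $1-\theta_i$ times the inequality $\Delta_i\le D+T-a_i$, and obtain

$$\Delta_i\le H+(1-\theta_i)(T-a_i)+\theta_ia^{\rm in}.\tag{9}$$

Since $\theta_ia^{\rm in}\le a_i$, the right side is at most $H+(1-\theta_i)T+\theta_ia_i$. Part (a) follows, because $a_i\le\sigma_i/2\le T/2$.

For (b), add $a^{\rm out}\le\theta_ir_i+(1-\theta_i)a^{\rm out}$ to (9). This yields

$$\Delta_i+a^{\rm out}\le H+(1-\theta_i)T+\theta_i(a_i+r_i)\le H+T.$$

Now apply (8). ■

By Lemma 1(b), $\sigma_k\le\sigma_j$ and $\Delta_k+a_k\le r_j+\sigma_j\le D+\sigma_j$. So Lemma 3 applies to $k$ with $T=\sigma_j$.

When $K$ lies mostly inside $F$, it adds too little probability. Lemma 4 supplies a *second backup* for this case.

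**Lemma 4** *There is a set $K'$, disjoint from $K$ and contained in one group, such that $N(F\cup K\cup K')\le1-\rho z$. If $K'\setminus F$ is nonempty, the average of $c(\cdot,j)$ on it is at most*

$$\tau^2\big(r_X+2H+(2-\theta)\sigma_j\big).$$

Proof: By (8), every $\omega\in X$ has $c(\omega,k)\le\tau(r_X+\Delta_k)$. We distinguish between two cases.

*Case 1: some $\omega\in X$ is owned by a center $k'\ne k$.* Let $K'=K_{k'}$ and

$$T=c(\omega,k)+a_k\le\tau(r_X+\Delta_k+a_k)\le\tau(r_X+D+\sigma_j).$$

By Lemma 1(c), $\sigma_{k'}\le T$ and $\Delta_{k'}+a_{k'}\le c(\omega,j)+T\le D+T$. Lemma 3(b) bounds the average cost by $\tau(H+T)\le\tau^2(r_X+2H+\sigma_j)$. The cores $K$ and $K'$ lie in different groups, so (2) gives $N(F\cup K\cup K')\le e^{-z}q(m)^2$.

*Case 2: $k$ owns all of $X$.* Let $K'$ be the $0.13$-prefix of $O_k$ for $k$, which lies in $G_k$. Since $X\subseteq O_k$, we have $|K'|=0.13$, and every $\omega\in K'$ has $c(\omega,k)\le\tau(r_X+\Delta_k)$. By (8) and Lemma 3(a), every such point satisfies

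$$c(\omega,j)\le\tau^2(r_X+2\Delta_k)\le\tau^2\big(r_X+2H+(2-\theta)\sigma_j\big).$$

Here $K\cup K'$ lies in one group, so (2) gives $N(F\cup K\cup K')\le e^{-z}q(m+0.13)$.

In both cases, (3) and the convexity of $e^{-z}$ give

$$N(F\cup K\cup K')\le\tfrac23e^{-z}\le\tfrac23(1-z)+\tfrac{2z}{3e}\le1-\rho z.\qquad\blacksquare$$

We can now complete the service rule. Let

$$p_2=\big(\rho z-1+N(F\cup K)\big)^+,$$

so that $0\le p_2\le p$. Consider the following two disjoint events.

- *$F$ is missed and $K$ is hit.* This has probability $N(F)-N(F\cup K)\ge p-p_2$. Given this event, the point picked in $K$ is uniform on $K\setminus F$.
- *$F\cup K$ is missed and $K'$ is hit.* By Lemma 4, this has probability at least $p_2$. Given this event, the point picked in $K'$ is uniform on $K'\setminus F$.

Uniformity holds because each backup lies in one group, and the groups are independent. Using independent coins, we serve $j$ from $K$ in the first event with total probability exactly $p-p_2$. We serve it from $K'$ in the second event with total probability exactly $p_2$. Element $j$ is then served with probability $\rho z$.

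Put $V=\tau^2p_2$ and $U=\tau(p-p_2)+V$. By Lemmas 3 and 4, the expected cost of the backups is at most

$$(U+V)\,H+V\,r_X+\big(U+(1-\theta)V\big)\,\sigma_j.\tag{10}$$

Lemma 5 bounds these coefficients. It uses the notation

$$h=\frac z{3e},\qquad g=\frac ze-\ell(F),\qquad g_0=\frac ze-\Psi(z).$$

Note that $g_0\ge0$, by the convexity of $\Psi$.

**Lemma 5** *We have (a) $V\le0.4h$, (b) $(2-\theta)V\le g-g_0$, and (c) $U\le h-g$.*

Proof: Let $t=\theta m$ and $v=(1-m)e^t-\frac23$. By (3), $v\le q(m)-\frac23<\frac2{15}$. From (2) and $e^{-z}\ge3h$ we get

$$g-g_0=e^{-z}-N(F)\ge3h\,\big(1-q(t)\big)\tag{11}$$

and

$$N(F\cup K)\le e^{-z}(1-m)e^t\le e^{-z}-h(1-3v).$$

Since $\rho z-1+e^{-z}=h/\tau-g_0\le h/\tau$, it follows that

$$V\le h\,\big(\tau-(1-3v)\tau^2\big)^+\le3h\,v^+.$$

The last step uses $1-3v>\frac12$, which makes $\tau-(1-3v)\tau^2$ decreasing for $\tau\ge1$. This proves (a).

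If $v\le0$, then $V=0$ and (b) follows from (11). If $v>0$, then $e^t>1.41$, so $t>\frac13$ and $\theta>0.6$. The function $(2-m-t)e^t$ is maximized at $t=1-m$, where it equals $e^{0.47}<1.61$. Hence

$$(2-\theta)v+q(t)=(1-\theta)v+(2-m-t)e^t-\tfrac23<0.4\cdot\tfrac2{15}+1.61-\tfrac23<1.$$

Together with (11) and $V\le3hv$, this proves (b).

Finally, $p=h/\tau-g$, and (b) gives $\tau p_2\le V\le g$. Therefore

$$U=\tau p+(\tau-1)\tau p_2\le h-\tau g+(\tau-1)g=h-g.\qquad\blacksquare$$

**Theorem 1** *Let the costs be $\tau$-metric with $\tau\ge1$, and let $\beta$ be sampled from Group($y$). Then $\Pr[b\in\beta]\le y_b$ for every bin $b$. For every element $j$ and every $0\le z\le\min(1,|\Omega|)$, there is a randomized rule that assigns $j$ to a bin of $\beta$ with probability at least $\rho_\tau z$ and has expected cost at most $C_j(z)$. An unassigned element costs 0.*

Proof: If $z=0$ there is nothing to prove, and if $p\le0$ direct service suffices by (4). Otherwise we use the rule above. By (4), it remains to show that (10) is at most $\int_0^\infty s(R)\,dR$.

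Lemma 5 gives

$$U+V\le h-g+V\le h\qquad\text{and}\qquad U+(1-\theta)V\le h-g_0-V.$$

Write $u=u(R)=|F_R|$. For $R<r_j$, all points of cost at most $R$ belong to both $K_j$ and $F$. Thus $u\le m$ in this range, and $\sigma_j=\int_0^{r_j}(2-u/m)\,dR$. Consequently, (10) is at most $h\xi+\int_0^D\varphi(R)\,dR$, where

$$\varphi(R)=(h-g+V)+V\cdot\mathbf 1_{R<r_X}+(h-g_0-V)\Big(2-\frac um\Big)\mathbf 1_{R<r_j}.$$

The radii beyond $D$ pay for the term $h\xi$. Indeed, Lemma 2(c) and (7) give

$$\int_D^\infty s(R)\,dR\ge\frac2{3e}\,m\xi\ge h\xi.$$

We now show that $\varphi(R)\le s(R)$ for every $R<D$, using three observations.

First, $h+g_0=\frac{4z}{3e}-\Psi(z)$ is concave in $z$. It is at least $\frac1{3e}$ at $z=m$ and at $z=1$, and hence on all of $[m,1]$.

Second, $\ell(F)=3h-g$. So for $R<r_j$,

$$\begin{aligned}\varphi(R)&=\ell(F)-V\cdot\mathbf 1_{R\ge r_X}-2g_0-\frac um(h-g_0-V)\\&\le\ell(F)-V\cdot\mathbf 1_{R\ge r_X}-\frac um\Big(\frac1{3e}-V\Big).\end{aligned}\tag{12}$$

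The inequality uses $2g_0\ge2g_0u/m$ and the first observation.

Third, for $R<r_X$ we have $F_R\setminus G_k\subseteq X$. Lemma 2(b) then gives $s(R)\ge\ell(F)-0.13u$.

There are three ranges to consider.

- *$R<\min(r_j,r_X)$.* By (12) and $V\le\frac{0.4}{3e}$,
$$\varphi(R)\le\ell(F)-\frac{0.6}{3em}\,u\le\ell(F)-0.13u\le s(R).$$
- *$r_X\le R<r_j$.* By (12), (3), the convexity of $\Psi$, and Lemma 2(a),
$$\varphi(R)\le\ell(F)-\frac um\cdot\frac1{3e}\le\ell(F)-\Psi(u)\le s(R).$$
- *$r_j\le R<r_X$.* By Lemma 5(a) and $u\le z$,
$$\varphi(R)=\ell(F)-2(h-V)\le\ell(F)-\frac{0.4}e\,z\le\ell(F)-0.13u\le s(R).$$

These ranges cover $[0,D)$, which completes the proof. ■

## 3 An Optimal Approximation for MGMC

Theorem 1 meets the budgets only in expectation. A single group may be the backup of many elements, so the outcome need not be close to its expectation. We overcome this by opening a constant number of influential bins in advance.

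Fix $\epsilon\le\frac1{10}$ such that $1/\epsilon$ is a positive integer, and put

$$M=\Big(\frac d\epsilon+1\Big)^d,\qquad\nu=\frac{\epsilon^2}{2M},\qquad\gamma=\frac{\epsilon^3}{4M^2},\qquad Q=\frac d{\gamma\epsilon}.$$

We denote the optimal profit by OPT.

**Definition 3 (light instance, net profit)** *An instance is light if $W(b)\le\gamma L$ for every bin $b$. For prices $\lambda\in\mathbb{R}_{\ge0}^d$, the net profit of a set $B$ of bins is*

$$\Phi_\lambda(B)=\sum_{j\in\mathbb{E}}\max_{b\in B}\big(P(j)-\lambda\cdot W(b,j)\big)^+,\qquad\Phi_\lambda(\emptyset)=0.\quad\blacksquare$$

Each $\Phi_\lambda$ is monotone and submodular. The following procedure handles light instances.

*Round*():

1. Find $x,y$ that maximize $Z=\sum_{b,j}P(j)x_{bj}$ subject to $0\le x_{bj}\le y_b\le1$, $\sum_bx_{bj}\le1$ and $Y+C\le(1-\epsilon)L$. Here $Y=\sum_by_bW(b)$ and $C=\sum_{b,j}x_{bj}W(b,j)$. If $Z=0$, return the empty selection.
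2. Build a grid $\Lambda$ of at most $M$ price vectors. If $C_i>0$, then $\lambda_iC_i$ ranges over the multiples of $\epsilon Z/d$ in $[0,Z]$. If $C_i=0$, then $\lambda_i$ takes one value, so large that $\lambda_iW_i(b,j)\ge P(j)$ whenever $W_i(b,j)>0$.
3. $B_0\leftarrow\emptyset$. While there are $\lambda\in\Lambda$ and $b\in\mathbb{B}$ with $\Phi_\lambda(B_0)<Z$ and $\Phi_\lambda(B_0\cup\{b\})>\Phi_\lambda(B_0)+\nu Z$, add $b$ to $B_0$.
4. Compute *Group*($y$), and find an outcome $\beta$ as in Lemma 6. Let $B=B_0\cup\beta$.
5. For each $j$, let $f(j)$ be a bin of $B$ that minimizes $c(\cdot,j)$. Find an optimal vertex $t$ of
$$\max\Big\{\sum_jP(j)t_j:\ \sum_jt_jW(f(j),j)\le C,\ t\in[0,1]^{\mathbb{E}}\Big\}.$$
Return the bins $B$ and the elements with $t_j=1$, assigned by $f$.

Lemma 6 shows that a single outcome is good for all the prices in the grid.

**Lemma 6** *For a light instance, we can find in deterministic polynomial time an outcome $\beta$ such that $B=B_0\cup\beta$ satisfies*

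$$\sum_{b\in B}W(b)\le Y+\epsilon L\qquad\text{and}\qquad\lambda\cdot C+\Phi_\lambda(B)\ge(\rho-\epsilon)Z\quad\text{for all }\lambda\in\Lambda.$$

Proof: Each $\lambda$ causes at most $1/\nu$ additions in step 3. So the weight of $B_0$ is at most $\frac M\nu\gamma L=\frac\epsilon2L$.

Let $\beta$ be random, and put $\phi_\lambda=\Phi_\lambda(B_0\cup\beta)$ and $\mu_\lambda=\mathrm{E}[\phi_\lambda]$. Apply Theorem 1 to each element $j$ with $z=\sum_bx_{bj}$. Since $C_j(z)\le\sum_bx_{bj}c(b,j)$, we get

$$\mu_\lambda\ge\rho Z-\lambda\cdot C.\tag{13}$$

Let $\Lambda'$ consist of the $\lambda\in\Lambda$ with $\Phi_\lambda(B_0)<Z$. The other prices satisfy the claim for every $\beta$.

Fix $\lambda\in\Lambda'$, and let $\delta_G$ be the decrease in $\phi_\lambda$ when the pick of group $G$ is deleted. By step 3 and submodularity, $0\le\delta_G\le\nu Z$. The term of any one element decreases for at most one $G$, so $\sum_G\delta_G\le\phi_\lambda$. The variable $\phi_\lambda-\delta_G$ does not depend on the pick of $G$. The Efron–Stein inequality [1, Section 3.1] therefore gives

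$$\mathrm{Var}[\phi_\lambda]\le\sum_G\mathrm{E}[\delta_G^2]\le\nu Z\mu_\lambda.$$

Let $\hat Y$ be the sum, over all groups, of the weight of the bin picked by the group. It has mean $Y$, and it is an upper bound on the weight of $\beta$. Since the instance is light, $\mathrm{Var}[\hat Y_i]\le\gamma L_i^2$. Define

$$\Gamma=\sum_{\lambda\in\Lambda'}\Big(\frac{\phi_\lambda-\mu_\lambda}{\epsilon\max(\mu_\lambda,Z)}\Big)^2+\sum_{i:\,L_i>0}\Big(\frac{\hat Y_i-Y_i}{\epsilon L_i/2}\Big)^2.$$

Then $\mathrm{E}[\Gamma]\le(M\nu+4d\gamma)/\epsilon^2\le1$. An outcome with $\Gamma\le1$ has $\hat Y\le Y+\frac\epsilon2L$. It also has $\phi_\lambda\ge\min(\mu_\lambda,Z)-\epsilon Z$ for all $\lambda\in\Lambda'$. By (13), it satisfies both claims.

We find such an outcome by fixing the groups one at a time, without increasing the conditional expectation of $\Gamma$. It remains to compute these expectations. The term of element $j$ in $\phi_\lambda$ is a linear combination of the indicators that $B_0\cup\beta$ contains one of the $r$ cheapest bins of $j$, for $r=1,\dots,|\mathbb{B}|$. Two sets $A,A'$ are both hit with probability $1-N(A)-N(A')+N(A\cup A')$, and $N$ remains a product over the groups after some picks are fixed. Thus the first two conditional moments of $\phi_\lambda$ are computable in polynomial time. The same holds for $\hat Y_i$, which is a sum of independent variables. ■

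**Lemma 7** *On a light instance, Round() returns a feasible selection whose profit is at least $(\rho-3\epsilon)\mathrm{OPT}-d\max_jP(j)$.*

Proof: Scaling an optimal selection shows that $Z\ge(1-\epsilon)\mathrm{OPT}$, so we may assume that $Z>0$. The grid contains a price with $\lambda\cdot C=0$, so $B\ne\emptyset$ by Lemma 6. The returned selection has weight at most $Y+\epsilon L+C\le L$.

By duality, the value of the program in step 5 is $\min_{\lambda\ge0}\big(\lambda\cdot C+\Phi_\lambda(B)\big)$. We claim that this is at least $(\rho-2\epsilon)Z$. For a price with $\lambda\cdot C\ge Z$ this is clear. For any other price, round each coordinate with $C_i>0$ up to the grid, and give each remaining coordinate its grid value. This increases $\lambda\cdot C$ by at most $\epsilon Z$ and does not increase $\Phi_\lambda(B)$. The claim now follows from Lemma 6.

A vertex of the program has at most $d$ fractional coordinates, and discarding them loses at most $d\max_jP(j)$. ■

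We reduce a general instance to a light one by partial enumeration. As in [6], we guess both bins and elements. As in [16], we then discard the bins that are heavy relative to the residual budgets.

**Algorithm 1**

1. *For each feasible selection $S_0=(\beta_0,\eta_0,f_0)$ with $|\eta_0|\le Q$ and $|\beta_0|\le2Q$:*

   *(a) Form a residual instance with budget $L'=L-W(S_0)$. Its bins are those of $\beta_0$, now with weight 0, and the other bins with $W(b)\le\gamma L'$. Its elements are those $j\notin\eta_0$ with $P(j)\le P(S_0)/Q$.*

   *(b) Run Round() on this instance, and merge the result with $S_0$.*

2. *Return the most profitable merged selection.*

**Theorem 2** *For fixed $d$ and $\epsilon$, Algorithm 1 runs in deterministic polynomial time. On every MGMC instance with $\tau$-metric costs, $\tau\ge1$, it returns a feasible selection of profit at least $(\rho_\tau-5\epsilon)\mathrm{OPT}$.*

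Proof: Every residual instance is light and $\tau$-metric, and every merged selection is feasible. There are $(|\mathbb{B}|+|\mathbb{E}|)^{O(Q)}$ choices of $S_0$. For each, *Group*() creates at most $|\mathbb{B}|+|\mathbb{E}|$ groups, described by polynomially many rational endpoints. All other steps of *Round*() also take polynomial time.

Let $S^*$ be an optimal selection with no unused bins. If it has at most $Q$ elements, it is one of the enumerated selections. Otherwise, let $\eta_0$ consist of its $Q$ most profitable elements, assigned as in $S^*$. Let $\beta_0$ consist of the bins of these elements, together with the $Q$ bins that collect the most profit in $S^*$ (all its bins, if there are fewer).

All other elements of $S^*$ belong to the residual instance. The bins of $S^*$ outside $\beta_0$ have total weight at most $L'$, so at most $d/\gamma$ of them are discarded. Each of them collects at most $\mathrm{OPT}/Q$. Hence the residual optimum is at least $(1-\epsilon)\mathrm{OPT}-P(S_0)$.

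Every residual element has profit at most $\mathrm{OPT}/Q\le\epsilon\,\mathrm{OPT}/d$. By Lemma 7, the merged selection has profit at least

$$P(S_0)+(\rho-3\epsilon)\big((1-\epsilon)\mathrm{OPT}-P(S_0)\big)-\epsilon\,\mathrm{OPT}\ge(\rho-5\epsilon)\mathrm{OPT}.\qquad\blacksquare$$

The algorithm does not use the value of $\tau$. Its guarantee therefore holds for the smallest $\tau\ge1$ for which the instance satisfies (1).

## 4 A Matching Lower Bound

We adapt the reduction of Guha and Khuller [10] to the budgeted objective. It relies on the theorem of Dinur and Steurer [7]: for every fixed $\epsilon'>0$, it is NP-hard to approximate Set Cover on $n$ elements within a factor of $(1-\epsilon')\ln n$.

**Theorem 3** *Fix $\tau\ge1$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm achieves profit $(\rho_\tau+\epsilon)\mathrm{OPT}$ on all $\tau$-metric instances with unit profits. This holds for $d=1$ with unit demands, and also for the $k$-median form. If $\tau=3^{\alpha-1}$, it holds even when the costs are $\alpha$-th powers of distances.*

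Proof: Since $\rho_\tau$ is continuous in $\tau$, we may decrease $\tau$ and $\epsilon$ slightly and assume that $\kappa=3\tau\ge3$ is rational. Note that

$$\kappa\rho=1+(\kappa-1)\Big(1-\frac1e\Big).\tag{14}$$

Suppose that such an algorithm exists. Take a Set Cover instance with $n$ elements and optimum $k$. We may assume that $k$ is known, by trying all values. We build a cover in rounds.

In a round with $n'$ uncovered elements, these elements form $\mathbb{E}$, and the sets form $\mathbb{B}$. Let $c(b,j)=1$ if $j\in b$, and $c(b,j)=\kappa$ otherwise. These costs satisfy (1). If $\kappa\le3^\alpha$, they are $\alpha$-th powers of shortest-path distances in the complete bipartite graph with edge lengths 1 and $\kappa^{1/\alpha}\le3$.

For $d=1$, fix a rational $t\in[\frac1e,\frac1e+\frac\epsilon2]$, and set

$$W(b)=(\kappa-1)\,t\,n'/k,\qquad L=\big(1+(\kappa-1)t\big)\,n'.$$

A cover by $k$ sets shows that $\mathrm{OPT}=n'$. Suppose that the algorithm opens $xk$ bins, and that the corresponding sets leave $un'$ elements uncovered. It serves at least $(\rho+\epsilon)n'$ elements, and at most $(1-u)n'$ of them have cost 1. Feasibility implies

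$$(\kappa-1)tx+\kappa(\rho+\epsilon)-(\kappa-1)(1-u)\le1+(\kappa-1)t.$$

By (14), $u\le\frac1e+t(1-x)-\epsilon\le\frac{2-x}e-\frac\epsilon2$. Since $u\geq 0$, and $\frac{2-x}e$ is the tangent to $e^{-x}$ at $x=1$, we obtain

$$x\le2\qquad\text{and}\qquad u\le e^{-x}-\frac\epsilon2.\tag{15}$$

For the $k$-median form, set $L=(k,n')$. Then $x\le1$ and $\kappa(\rho+\epsilon)-(\kappa-1)(1-u)\le1$. Thus $u\le\frac1e-\epsilon$, and (15) holds again.

We add the opened sets to the cover and start the next round. By (15), every round covers a new element. Moreover, $xe^{-x}\le1$, so

$$u\le e^{-x}\big(1-\tfrac\epsilon2x\big)\le e^{-(1+\epsilon/2)x}.$$

At least one element is uncovered before the last round. Hence the values of $x$ in the earlier rounds sum to at most $\ln n/(1+\epsilon/2)$. The cover therefore has at most $k\big(2+\frac{\ln n}{1+\epsilon/2}\big)$ sets. By [7], this implies that P = NP. ■

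## 5 Conclusions and Extensions

We determined the approximation threshold of GMC with $\tau$-metric costs and bin-independent profits, for every $\tau\ge1$ and every fixed number of budgets. Assuming P ≠ NP, the best achievable fraction of the optimal profit is $1-\frac1e+\frac1{3\tau e}$, up to an arbitrarily small $\epsilon$. It equals $1-\frac2{3e}$ for distances, and tends to the bound for general GMC as $\tau$ grows.

Theorem 1 also applies when the weight is subtracted from the profit instead of being bounded. For $d=1$, drop the budget constraint from the linear program of Section 3, and maximize $\rho_\tau Z-Y-C$. Sample $\beta$ from *Group*($y$), and serve every element whose profit exceeds its weight in its cheapest open bin. By Theorem 1, the resulting selection $S$ satisfies

$$\mathrm{E}\big[P(S)-W(S)\big]\ge\rho_\tau P(S^*)-W(S^*)$$

for every selection $S^*$. This needs no enumeration and loses no $\epsilon$.

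Two questions remain open. The exponent in the running time of Algorithm 1 is large, and it would be useful to reach $\rho_\tau-\epsilon$ with a fast greedy algorithm like the one in [6]. In addition, our lower bound uses general metrics, so the threshold for Euclidean distances may be better.
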